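# When can the contraction step be dropped? Thresholds for the inner-product stepsize in split variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Ma recently combined a projection–contraction step with a stepsize that equals $\delta$ divided by a Rayleigh quotient, subject to summable growth. We study this stepsize in the plain forward–backward iteration, for solvable split variational inclusion problems in real Hilbert spaces. For general maximal monotone operators, no $\delta>0$ guarantees convergence. If the operator on the target space is 3-cyclically monotone and the resolvent parameters are only required to stay away from zero, convergence is guaranteed if and only if $\delta\le 1/2$. This range is the same for subdifferentials. The convergence is weak, and a vanishing Tikhonov term makes it strong. With a constant resolvent parameter and no Tikhonov term, the threshold for two $m$-cyclically monotone operators, $m\ge3$, lies between $1-9/(2m^2)$ and $1-9/(8m^2)$. For two subdifferentials it equals $1$.

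**Keywords:** split variational inclusion problem; self-adaptive stepsize; cyclic monotonicity; convergence threshold

**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Let $\chi$ be a real Hilbert space and let $m\ge2$ be an integer. An operator $G:\chi\to2^\chi$ is *$m$-cyclically monotone* if

$$\sum_{i=1}^m\langle y_i^*,y_{i+1}-y_i\rangle\le0\quad\text{whenever } y_i^*\in Gy_i\text{ and }y_{m+1}=y_1. \tag{1.1}$$

For $m=2$ this is monotonicity. Let $\mathcal M_m$ be the class of maximal monotone operators satisfying (1.1). These classes decrease with $m$. By Rockafellar's theorem [18], their intersection $\mathcal M_\infty$ consists of the subdifferentials of proper lower semicontinuous convex functions. We write $J_\kappa^G=(I+\kappa G)^{-1}$.

Given maximal monotone operators $G_1$ on $\chi_1$ and $G_2$ on $\chi_2$, and a bounded linear $A:\chi_1\to\chi_2$, the split variational inclusion problem (SVIP) [7, 16] asks for a point of

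$$S=\{z\in\chi_1:\ 0\in G_1z,\ 0\in G_2(Az)\}. \tag{1.2}$$

We say that the problem has *type $(p,q)$*, where $2\le p,q\le\infty$, if $S\ne\emptyset$, $G_1\in\mathcal M_p$ and $G_2\in\mathcal M_q$. Put

$$R^\kappa=(I-J_\kappa^{G_2})A,\qquad F^\kappa=A^*R^\kappa,\qquad R_n=R^{\kappa_n},\qquad F_n=F^{\kappa_n}.$$

Byrne et al. [7] showed that $x_{n+1}=J^{G_1}_\kappa(x_n-\ell F^\kappa x_n)$ converges weakly when $0<\ell<2/\|A\|^2$. Chuang and Lin [8] added a conjugate direction and a contraction step. Zhang and Ma [20] then introduced an inertial point $\varphi_n$ and considered

$$\begin{cases}
y_n=J_{\kappa_n}^{G_1}\big((1-b_n\ell_n)\varphi_n-\ell_nF_n\varphi_n+\tilde\nu_n\tilde\Gamma_n\big),\\
L_n=\varphi_n-y_n-\ell_n(F_n\varphi_n-F_ny_n),\\
x_{n+1}=\varphi_n-\langle\varphi_n-y_n,L_n\rangle L_n/\|L_n\|^2,
\end{cases} \tag{1.3}$$

where $\tilde\Gamma_n$ is the conjugate direction and $\kappa_n\ge\kappa>0$. Their stepsize does not use $\|A\|$:

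$$\ell_{n+1}=\min\left\{\frac{\delta\|\varphi_n-y_n\|^2}{\langle F_n\varphi_n-F_ny_n,\varphi_n-y_n\rangle},\ \phi_n\ell_n\right\},\qquad 0<\delta<\tfrac12. \tag{1.4}$$

This rule controls an inner product rather than a norm, so it ignores the component of $F_n\varphi_n-F_ny_n$ orthogonal to the step.

For gradients, secant stepsizes are known to work without a correction step. Liu et al. [12] use a rule of the same kind as (1.4), and other rules appear in [10, 11, 15]. These analyses use the objective function. For general monotone operators, secant stepsizes are combined with averaging [14], reflection [17] or a correction as in (1.3).

Between these two cases lie the angle-bounded operators, which include the 3-cyclically monotone ones. Forward–backward splitting converges for Lipschitz operators of this kind, but with stepsizes restricted by global constants [2, 6]. The self-adaptive steps of [13, 19] need no cyclic monotonicity. They are not secant rules, however, and they use the vanishing of the split residual on $S$. This leaves the following question, which we have not found in the literature.

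**Question:** For which operators, and for which $\delta$, does rule (1.4) make the forward–backward iteration converge without the contraction step?

To isolate the stepsize, we also switch off the inertial and conjugate terms. Our results are as follows.

- If $G_2$ is merely maximal monotone, the iteration can diverge for every $\delta>0$, even in the plane.
- Let $q\ge3$, and let $\kappa_n\ge\kappa$ be arbitrary, as in [20]. Then the iteration converges on all problems of type $(p,q)$ **if and only if $\delta\le1/2$**. For subdifferentials, our proof of necessity uses an infinite-dimensional space and $\kappa_n\to\infty$.
- Let $\kappa_n$ be constant and $b_n=0$. Then the threshold for $\delta$ is given by the table below, where $m=\min\{p,q\}$. In the fourth column we determine the distance from $1$ within a factor of four.

| $q=2$ | $q=3$ | $p=2,\ q\ge3$ | $3\le m<\infty$ | $p=q=\infty$ |
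|---|---|---|---|---|
| $0$ | $1/2$ | $1/2$ | $1-\Theta(m^{-2})$ | $1$ |

Section 2 collects the tools, Section 3 proves convergence, and Section 4 gives applications. Section 5 constructs the divergent examples and deduces the thresholds.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. For a closed convex set $Q$, $P_Q$ is the projection and $N_Q\in\mathcal M_\infty$ is the normal cone. The space $\mathbb C$ is regarded as a real Euclidean plane.

**Lemma 2.1.** [4; 20, Section 2] Let $G$ be maximal monotone.

(a) $J_\kappa^G$ and $I-J^G_\kappa$ are firmly nonexpansive, and $\|x-J^G_\kappa x\|$ is nondecreasing in $\kappa$.

(b) Let $y_n\rightharpoonup y$. If $y_n-J^G_\kappa y_n\to0$, or if $y_n^*\to0$ for some $y_n^*\in Gy_n$, then $0\in Gy$.

(c) (Opial) Let $S\ne\emptyset$. If $\|x_n-z\|$ converges for every $z\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.

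**Lemma 2.2.** [1, 3] Multiplication by $e^{i\alpha}$ on $\mathbb C$ is $m$-cyclically monotone if $|\alpha|\le\pi/m$. Consequently, $\lambda L^*e^{i\alpha}L\in\mathcal M_m$ for such $\alpha$, every $\lambda\ge0$ and every bounded real-linear $L:\chi\to\mathbb C$.

**Lemma 2.3.** Let $G_2\in\mathcal M_m$ with $m<\infty$. For $y_1,\dots,y_m\in\chi_1$ and $y_{m+1}=y_1$,

$$\sum_{i=1}^m\langle F^\kappa y_i,y_{i+1}-y_i\rangle\le-\frac12\sum_{i=1}^m\|R^\kappa y_{i+1}-R^\kappa y_i\|^2. \tag{2.1}$$

Moreover, $F^\kappa$ is $\|A\|^2$-Lipschitz and belongs to $\mathcal M_m$, and $R^\kappa$ vanishes on $S$.

*Proof.* Write $Ay_i=w_i+r_i$, where $w_i=J_\kappa^{G_2}Ay_i$ and $r_i=R^\kappa y_i\in\kappa G_2w_i$. The left side of (2.1) equals

$$\sum\langle r_i,w_{i+1}-w_i\rangle+\sum\langle r_i,r_{i+1}-r_i\rangle.$$

The first sum is nonpositive and the second equals the right side of (2.1). The remaining claims follow from Lemma 2.1(a), the definition of $S$, and the maximality of continuous monotone maps. □

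**Lemma 2.4.** Let $\phi_n\ge1$ and $\sum(\phi_n-1)<\infty$. If $a_n,\sigma_n\ge0$ and $a_{n+1}\le\phi_n(a_n-\sigma_n)$ for large $n$, then $\{a_n\}$ converges and $\sum\sigma_n<\infty$.

*Proof.* The products $\Pi_n=\prod_{j<n}\phi_j$ converge, and $a_{n+1}/\Pi_{n+1}\le(a_n-\sigma_n)/\Pi_n$. □

## 3. Weak and strong convergence

We work under the following assumptions.

(a1) The SVIP has type $(p,q)$.

(a2) $\kappa_n\ge\kappa>0$, $\phi_n\ge1$ and $\sum(\phi_n-1)<\infty$.

(a3) Either $b_n\equiv0$, or $b_n\in(0,1)$, $b_n\to0$ and $\sum b_n=\infty$. We call the second alternative the *regularized case*.

**Algorithm 1**

**Step 0.** Choose $x_1\in\chi_1$, $\ell_1>0$ and $\delta>0$.

**Step 1.** Compute

$$x_{n+1}=J^{G_1}_{\kappa_n}\big((1-b_n\ell_n)x_n-\ell_nF_nx_n\big). \tag{3.1}$$

**Step 2.** With $d_n=x_n-x_{n+1}$ and $t_n=\langle F_nx_n-F_nx_{n+1},d_n\rangle$, set

$$\ell_{n+1}=\begin{cases}\min\{\delta\|d_n\|^2/t_n,\ \phi_n\ell_n\},&t_n>0,\\ \phi_n\ell_n,&\text{otherwise},\end{cases} \tag{3.2}$$

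and return to Step 1.

**Remark 3.1.** For constant $\kappa_n$, the value $F_nx_{n+1}$ is reused in the next iteration. Each iteration then evaluates $A$, $A^*$ and $J_\kappa^{G_2}$ once, whereas (1.3) evaluates them twice.

**Lemma 3.1.** (cf. [20, Lemma 3.1]) We have $\ell_n\to\ell\in(0,\infty)$ and $\ell_nt_n\le(\delta+o(1))\|d_n\|^2$.

*Proof.* Since $t_n\le\|A\|^2\|d_n\|^2$, induction gives $\ell_n\ge\min\{\ell_1,\delta/\|A\|^2\}$. Lemma 2.4 gives the limit. Finally, $\ell_{n+1}t_n\le\delta\|d_n\|^2$ and $\ell_n/\ell_{n+1}\to1$. □

To go beyond $\delta=1/2$, we need a substitute for the objective function. We average truncations of Rockafellar's chain construction [18]. These truncations are sections of the higher-order Fitzpatrick functions of [3]. Put $\Lambda_m=\lfloor m^2/8\rfloor$ and $\Lambda_\infty=\infty$.

**Lemma 3.2.** Let $G\in\mathcal M_m$, $3\le m\le\infty$, and $0\in Gz$. There are real functions $V,\overline V$ on the domain of $G$ such that, for $y^*\in Gy$ and $x$ in that domain,

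$$0\le V(y)\le\overline V(y)\le\langle y^*,y-z\rangle,\qquad \overline V(y)-V(y)\le\frac{\langle y^*,y-z\rangle}{\Lambda_m}, \tag{3.3}$$

$$V(y)+\langle y^*,x-y\rangle\le\overline V(x). \tag{3.4}$$

*Proof.* If $m=\infty$, write $G=\partial f$ and take $V=\overline V=f-f(z)$.

Let $m<\infty$. Put $f_0=0$ and

$$f_k(x)=\sup\Big\{\sum_{i=1}^k\langle y_i^*,y_{i+1}-y_i\rangle:\ y_i^*\in Gy_i,\ y_{k+1}=x\Big\}.$$

Prefixing the pair $(z,0)$ to a chain shows that $f_k\le f_{k+1}$. Appending $(y,y^*)$ shows that

$$f_k(y)+\langle y^*,x-y\rangle\le f_{k+1}(x). \tag{3.5}$$

Closing a chain with $(y,y^*)$ and $(z,0)$ gives $f_k(y)\le\langle y^*,y-z\rangle$ for $k\le m-2$.

Let $r\ge1$ be an integer nearest to $m/4$. Then $r(m-2r)=m^2/8-2(r-m/4)^2=\Lambda_m$. Fix $y^*\in Gy$ and $\lambda>0$, put $v=y+\lambda y^*-z$, and define

$$w_i=J_\lambda^G(z+iv/r),\qquad w_i^*=(z+iv/r-w_i)/\lambda\in Gw_i,\qquad 0\le i\le r.$$

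These pairs run from $(z,0)$ to $(y,y^*)$. Set

$$\Sigma^-=\sum_{i=1}^r\langle w_{i-1}^*,w_i-w_{i-1}\rangle,\qquad \Sigma^+=\sum_{i=1}^r\langle w_i^*,w_i-w_{i-1}\rangle.$$

Since $w_i-w_{i-1}=v/r-\lambda(w_i^*-w_{i-1}^*)$, we have $\Sigma^+-\Sigma^-\le\langle y^*,v\rangle/r$.

The chain $w_1,\dots,w_{r-1}$ gives $f_{r-1}(y)\ge\Sigma^-$. Any chain of $m-r-1$ pairs, followed by $w_r,w_{r-1},\dots,w_0$, forms a cycle of $m$ pairs. Hence (1.1) gives $f_{m-r-1}(y)\le\Sigma^+$. Letting $\lambda\to0$, we obtain

$$f_{m-r-1}(y)-f_{r-1}(y)\le\langle y^*,y-z\rangle/r. \tag{3.6}$$

Now take

$$V=\frac1{m-2r}\sum_{k=r-1}^{m-r-2}f_k,\qquad \overline V=\frac1{m-2r}\sum_{k=r}^{m-r-1}f_k.$$

The difference $\overline V-V$ telescopes, so (3.6) and the bounds on $f_k$ yield (3.3). Averaging (3.5) yields (3.4). □

Fix $z\in S$, and write

$$g_n=F_nx_n,\qquad \beta_n=b_n\ell_n,\qquad u_{n+1}=d_n-\ell_ng_n-\beta_nx_n\in\kappa_nG_1x_{n+1},$$

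$$h_n=\langle g_n,x_n-z\rangle,\qquad \hat h_n=\langle u_n,x_n-z\rangle.$$

Monotonicity gives $\hat h_n\ge0$, and (2.1) with $m=2$ gives $h_n\ge\|R_nx_n\|^2$. Direct expansion shows that

$$\langle d_n,x_{n+1}-z\rangle=\ell_nh_n+\hat h_{n+1}-\ell_n\langle g_n,d_n\rangle+\beta_n\langle x_n,x_{n+1}-z\rangle, \tag{3.7}$$

$$\tfrac12\|x_{n+1}-z\|^2-\tfrac12\|x_n-z\|^2=-\tfrac12\|d_n\|^2-\langle d_n,x_{n+1}-z\rangle. \tag{3.8}$$

**Lemma 3.3.** Suppose that, along a subsequence, $\{x_n\}$ is bounded and $d_n\to0$. Along it, $h_n\to0$, $\hat h_{n+1}\to0$, and every weak cluster point of $\{x_n\}$ belongs to $S$.

*Proof.* By (3.7), $\ell_nh_n+\hat h_{n+1}\to0$, and both terms are nonnegative. Thus $R_nx_n\to0$, $g_n\to0$ and $u_{n+1}/\kappa_n\to0$. Also $\|R^\kappa x_n\|\le\|R_nx_n\|\to0$. Apply Lemma 2.1(b) to $G_1$ at $x_{n+1}$ and to $G_2$ at $Ax_n$. □

**Theorem 3.1.** Assume (a1)–(a3) and one of the following:

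(A) $q\ge3$ and $\delta\le\frac12$;

(B) $\kappa_n\equiv\kappa$, $p\ge3$, $q\ge4$ and $\displaystyle\delta<1-\frac1{2\min\{\Lambda_p+1,\Lambda_q\}}$.

If $b_n\equiv0$, then $\{x_n\}$ converges weakly to a point of $S$. In the regularized case, $x_n\to P_S0$ strongly.

*Proof.* Fix $z\in S$. In Parts 1 and 2 we find constants $\nu\ge1$ and $\eta,C>0$, and numbers $E_n$, such that for all large $n$

$$\tfrac12\|x_n-z\|^2\le E_n\le\tfrac12\|x_n-z\|^2+C(h_n+\hat h_n), \tag{3.9}$$

$$E_{n+1}\le\phi_n(E_n-D_n),\qquad D_n:=\eta\|d_n\|^2+\beta_n\langle x_n,x_n-z-\nu d_n\rangle. \tag{3.10}$$

Parts 3–5 deduce convergence.

***Part 1.** The energy under (A).* Put $\varrho_n=\|R_nx_n-R_nx_{n+1}\|$. Inequality (2.1) for the cycle $x_{n+1},x_n,z$ gives

$$\langle g_n,d_n\rangle-h_n\le t_n-\tfrac12\varrho_n^2.$$

Let $0<\theta<1$. Since $t_n\le\|A\|\varrho_n\|d_n\|$, we have $\theta t_n-\frac12\varrho_n^2\le\frac12\theta^2\|A\|^2\|d_n\|^2$. By Lemma 3.1,

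$$\ell_n\big(\langle g_n,d_n\rangle-h_n\big)\le\Big((1-\theta)\delta+\tfrac12\theta^2\ell\|A\|^2+o(1)\Big)\|d_n\|^2.$$

For small $\theta$ the limit of the bracket is less than $1/2$, even when $\delta=1/2$. So (3.7) and (3.8) give (3.10) with $\nu=1$ and $E_n=\frac12\|x_n-z\|^2$.

***Part 2.** The energy under (B).* Choose a finite $\nu$ with

$$1\le\nu\le\min\{\Lambda_p+1,\Lambda_q\},\qquad \delta<1-\frac1{2\nu}.$$

Let $V,\overline V$ be given by Lemma 3.2 for $F^\kappa$, and $W,\overline W$ for $\kappa G_1$. For $n\ge2$, (3.3) and (3.4) yield

$$V(x_{n+1})+\langle g_{n+1},d_n\rangle\le\overline V(x_n)\le V(x_n)+h_n/\Lambda_q,$$

$$\overline W(x_{n+1})-\hat h_{n+1}/\Lambda_p\le W(x_{n+1})\le\overline W(x_n)-\langle u_{n+1},d_n\rangle.$$

Because $\kappa_n$ is constant, $\langle g_{n+1},d_n\rangle=\langle g_n,d_n\rangle-t_n$. Therefore

$$\nu\ell_n\big(V(x_{n+1})-V(x_n)\big)\le\nu\ell_nt_n-\nu\ell_n\langle g_n,d_n\rangle+\ell_nh_n,$$

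$$(\nu-1)\big(\overline W(x_{n+1})-\overline W(x_n)\big)\le-(\nu-1)\langle u_{n+1},d_n\rangle+\hat h_{n+1}.$$

Add these two inequalities to (3.8) and substitute (3.7). The terms $\ell_nh_n$ and $\hat h_{n+1}$ cancel. Since $\ell_ng_n+u_{n+1}=d_n-\beta_nx_n$, the resulting right side is

$$-\big(\nu-\tfrac12\big)\|d_n\|^2+\nu\ell_nt_n-\beta_n\langle x_n,x_n-z-\nu d_n\rangle.$$

For $0<\eta<\nu(1-\delta)-\frac12$, this is eventually at most $-D_n$. Set

$$E_n=\tfrac12\|x_n-z\|^2+\nu\ell_nV(x_n)+(\nu-1)\overline W(x_n).$$

Then (3.9) follows from (3.3). All three terms are nonnegative and $\ell_{n+1}\le\phi_n\ell_n$, so (3.10) holds as well.

***Part 3.** Weak convergence.* Let $b_n\equiv0$. By Lemma 2.4, $\{E_n\}$ converges and $\sum\|d_n\|^2<\infty$. Thus $\{x_n\}$ is bounded, and Lemma 3.3 applies to the whole sequence. By (3.9), $\|x_n-z\|$ converges. Since $z\in S$ was arbitrary, Lemma 2.1(c) finishes this case.

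***Part 4.** Boundedness in the regularized case.* Take $z=P_S0$. We have

$$\|x_{n+1}-z\|^2+2\hat h_{n+1}\le\|x_{n+1}+u_{n+1}-z\|^2=\|(1-\beta_n)(x_n-z)-\ell_ng_n-\beta_nz\|^2$$

and $h_{n+1}\le\|A\|^2\|x_{n+1}-z\|^2$. Hence (3.9) gives a constant $C_1$ with

$$E_{n+1}\le C_1(\|x_n-z\|+\beta_n)^2. \tag{3.11}$$

Young's inequality gives

$$\nu\beta_n\langle x_n,d_n\rangle\le\frac\eta2\|d_n\|^2+\frac{\nu^2\beta_n^2}{\eta}\big(\|x_n-z\|^2+\|z\|^2\big).$$

So, for some constant $C_2$ and all large $n$,

$$D_n\ge\frac\eta2\|d_n\|^2+\beta_n\Big(\tfrac12\|x_n-z\|^2+\langle z,x_n-z\rangle-C_2\beta_n\Big). \tag{3.12}$$

In particular, $D_n\ge0$ when $x_n$ lies outside a fixed ball. Inside that ball, (3.11) bounds $E_{n+1}$ by a constant $C_3$. Thus $E_{n+1}\le\phi_n\max\{E_n,C_3\}$ for large $n$, and $\{x_n\}$ is bounded.

***Part 5.** Strong convergence.* Fix $\varepsilon>0$. We claim that there is $\gamma>0$ such that, for large $n$,

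$$E_{n+1}>\varepsilon\quad\Longrightarrow\quad D_n\ge\gamma\beta_n. \tag{3.13}$$

Otherwise, $E_{n+1}>\varepsilon$ and $\limsup D_n/\beta_n\le0$ along a subsequence. Along it, (3.12) gives $d_n\to0$. Lemma 3.3 and $z=P_S0$ then give $\liminf\langle z,x_n-z\rangle\ge0$. Using (3.12) again, we get $x_n\to z$ along the subsequence, contrary to (3.11).

If $E_n>\varepsilon$ for all large $n$, then (3.10), (3.13) and Lemma 2.4 would give $\sum\beta_n<\infty$, which is false. Hence $E_n\le\varepsilon$ infinitely often. Also $E_{n+1}\le\phi_n\max\{E_n,\varepsilon\}$ for large $n$, and $\prod_{j\ge n}\phi_j\to1$. It follows that $\limsup E_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to z$. □

**Remark 3.2.** For gradients, the three-point estimate in Part 1 is the familiar one behind the line search of [5].

## 4. Applications

### 4.1. Split minimization and split feasibility problems

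**Corollary 4.1.** Let $G_1=\partial f$ and $G_2=\partial g$, where $f,g$ are proper, convex and lower semicontinuous. Assume $S\ne\emptyset$, (a2) and (a3). The conclusions of Theorem 3.1 hold if $\delta\le1/2$. They hold for every $\delta<1$ if $\kappa_n$ is constant, or if $f$ and $g$ are indicator functions.

*Proof.* Here $p=q=\infty$. For indicator functions the resolvents are projections and do not depend on $\kappa_n$. □

In the constant-parameter case, Part 2 reduces to the usual descent argument for convex minimization. Section 5 shows that neither constant in the corollary can be increased.

### 4.2. Monotone inclusions without a common zero

**Corollary 4.2.** Let $G\in\mathcal M_p$, and let $F:\chi\to\chi$ be a Lipschitz map in $\mathcal M_q$, where $p\ge2$ and $q\ge3$. Suppose that $G+F$ has a zero. Let

$$x_{n+1}=J^G_{\ell_n}(x_n-\ell_nFx_n),$$

with $\ell_n$ given by (3.2) for $F_n=F$ and $\phi_n$ as in (a2). If $\delta<1-1/(2\min\{\Lambda_p+1,\Lambda_q\})$, then $\{x_n\}$ converges weakly to a zero of $G+F$.

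*Proof.* Fix a zero $z$. Replacing $F$ by $F-Fz$ and $G$ by $G+Fz$ changes neither the iterates nor (1.1), and makes $z$ a common zero. Lemma 3.1 holds with the Lipschitz constant of $F$ in place of $\|A\|^2$.

Now $u_{n+1}/\ell_n\in Gx_{n+1}$. Take $W,\overline W$ for $G$. The computation of Part 2 gives (3.9) and (3.10), with $\beta_n=0$, for

$$E_n=\tfrac12\|x_n-z\|^2+\ell_n\big(\nu V(x_n)+(\nu-1)\overline W(x_n)\big).$$

If $p=2$, then $\nu=1$ and the last term is absent.

So $\{E_n\}$ converges and $d_n\to0$. By (3.7), $h_n\to0$ and $\hat h_n\to0$, and hence $\|x_n-z\|$ converges. Finally,

$$d_n/\ell_n+Fx_{n+1}-Fx_n\in(G+F)x_{n+1}$$

tends to $0$, and $G+F$ is maximal monotone. Lemma 2.1(b) and (c) apply. □

## 5. Examples of divergence

In all the examples, $\chi_1=\chi_2$, $0\in S$ and $\phi_n\equiv1$. The first two allow any sequence $\{b_n\}$ satisfying (a3).

**Example 5.1.** *Types $(\infty,2)$ and $(\infty,3)$.* Let $q\in\{2,3\}$, $\chi_1=\mathbb C$, $A=I$, $G_1=0$ and $\kappa_n\equiv1$. Let $G_2$ be multiplication by $\mu=\varepsilon e^{i\pi/q}$, where $\varepsilon>0$.

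Then $F_n$ is multiplication by $\zeta=\mu/(1+\mu)$. Its argument $\vartheta$ lies in $(0,\pi/2)$ and tends to $\pi/q$ as $\varepsilon\to0$. With $\ell_1=\delta/\operatorname{Re}\zeta$, the stepsize stays constant and

$$x_{n+1}=(1-b_n\ell_1-\delta-i\delta\tan\vartheta)\,x_n.$$

The factor never vanishes, and its squared modulus tends to $1-2\delta+\delta^2/\cos^2\vartheta$. Therefore $|x_n|\to\infty$ if $x_1\ne0$ and $\delta>2\cos^2\vartheta$. For small $\varepsilon$, this covers any given $\delta>0$ when $q=2$, and any given $\delta>1/2$ when $q=3$.

**Example 5.2.** *Type $(\infty,\infty)$ with varying $\kappa_n$.* Let $\{e_n\}_{n\ge1}$ be an orthonormal basis of $\chi_1$. For $0<\varepsilon<1/2$ and $\lambda=1+\varepsilon$, put

$$x_n=\lambda^ne_n,\qquad \kappa_n=\varepsilon^{-n},$$

$$g_n=\varepsilon x_n-(1+\varepsilon)x_{n+1},\qquad u_{n+1}=(1-\varepsilon-b_n)x_n+\varepsilon x_{n+1}.$$

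Thus $(1-b_n)x_n-g_n=x_{n+1}+u_{n+1}$. Let $G_1=\partial f$, where

$$f(x)=\max\Big\{0,\ \sup_{j\ge1}\varepsilon^j\langle u_{j+1},x\rangle\Big\}.$$

This convex function is minimal at $0$, and it is Lipschitz because $\varepsilon\lambda<1$. At $x_{n+1}$, the term $j=n$ equals $\varepsilon^{n+1}\|x_{n+1}\|^2$, the term $j=n+1$ is smaller, and the others vanish. Hence $u_{n+1}\in\kappa_nG_1x_{n+1}$.

Next, $\langle g_n,x_n\rangle=\varepsilon\|x_n\|^2$ and $\langle g_n,x_j\rangle\le0$ for $j\ne n$. Since $\langle g_n,g_j\rangle=0$ for $|j-n|>1$, there is $C$ with $|\langle g_n,g_j\rangle|\le C\|x_n\|^2$ for all $j$ and $n$. Take $a>0$ with $a^2\ge2C/\varepsilon$, and put $w_n=x_n-a^{-2}g_n$. Then

$$\langle g_n,w_n\rangle\ge\tfrac\varepsilon2\|x_n\|^2\ge\langle g_n,w_j\rangle\qquad(j\ne n).$$

Let $Q$ be the closed convex hull of $0$ and the points $aw_j$. The last display shows that $g_n\in N_Q(aw_n)$, so $P_Q(ax_n)=aw_n$. With $A=aI$ and $G_2=N_Q$, we obtain $F^\kappa x_n=g_n$ for all $n$ and $\kappa$.

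Finally,

$$\frac{t_n}{\|d_n\|^2}=\frac{\varepsilon+(1+2\varepsilon)\lambda^2}{1+\lambda^2}\longrightarrow\frac12\qquad(\varepsilon\to0).$$

Given $\delta>1/2$, choose $\varepsilon$ so that this quotient is at most $\delta$. Started from $x_1$ with $\ell_1=1$, Algorithm 1 keeps $\ell_n=1$ and generates the unbounded sequence $\{x_n\}$.

The remaining examples are periodic. The use of symmetric cycles and projections onto polytopes to disprove convergence follows Goujaud et al. [9], who treated the heavy-ball method.

**Lemma 5.1.** Let $K\ge2$, and let $x_k$, $k\in\mathbb Z/K\mathbb Z$, be distinct points of a Euclidean space. Let $M_1\in\mathcal M_p$ and $M_2\in\mathcal M_q$ be linear. Put

$$d_k=x_k-x_{k+1},\qquad g_k=d_k-M_1x_{k+1},\qquad v_k=g_k-M_2x_k.$$

Suppose that, for all $k$ and all $j\ne k$,

$$\langle v_k,x_k\rangle>\max\{0,\langle v_k,x_j\rangle\}, \tag{5.1}$$

$$\langle g_k-g_{k+1},d_k\rangle\le\delta\|d_k\|^2. \tag{5.2}$$

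Then $\{x_k\}$ is a periodic orbit of Algorithm 1, with $b_n\equiv0$ and $\kappa_n\equiv\ell_n\equiv1$, on a problem of type $(p,q)$.

*Proof.* For $a>0$, let $w_k=x_k-a^{-2}g_k$, and let $Q$ be the convex hull of $0$ and the points $aw_k$. Take

$$A=aI,\qquad G_1=M_1,\qquad G_2=N_Q+a^{-2}M_2\in\mathcal M_q.$$

As $a\to\infty$, we have $w_k\to x_k$ and $g_k-M_2w_k\to v_k$. By (5.1), $g_k-M_2w_k\in N_Q(aw_k)$ for large $a$. Equivalently, $g_k/a\in G_2(aw_k)$.

Since $Ax_k=aw_k+g_k/a$, it follows that $F^1x_k=g_k$. Moreover, $x_k-g_k=(I+M_1)x_{k+1}$, which is (3.1). By (5.2), the stepsize remains $1$. □

**Example 5.3.** *Types $(2,\infty)$ and $(\infty,\infty)$.* Let $K\ge3$, and let $U$ be the cyclic shift $e_k\mapsto e_{k+1}$ of $\mathbb R^K$. Put

$$x_0=\sum_{i=0}^{K-1}\frac{K-1-2i}{2K}\,e_i,\qquad x_k=U^kx_0.$$

Then $d_k=e_k-\frac1K\sum_ie_i$. For $0\le\tau<1/2$, take the skew matrix $M_1=\tau(U^{-1}-U)$ and $M_2=0$. This gives

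$$v_k=g_k=(1-2\tau)d_k+\tau(d_k-d_{k+1}).$$

The number $\langle d_k,x_j\rangle$ is the $k$th coordinate of $x_j$. As a function of $j$, it has a strict positive maximum at $j=k$. The number $\langle d_k-d_{k+1},x_j\rangle$ equals $1/K$ for $j\ne k+1$ and is negative for $j=k+1$. So (5.1) holds.

Furthermore, $g_k-g_{k+1}=(1-\tau)e_k-e_{k+1}+\tau e_{k+2}$, and hence

$$\frac{\langle g_k-g_{k+1},d_k\rangle}{\|d_k\|^2}=(1-\tau)\frac K{K-1}.$$

Taking $K$ large and $\tau$ near $1/2$ gives a cycle of type $(2,\infty)$ for every $\delta>1/2$. Taking $K$ large and $\tau=0$ gives a cycle on a split feasibility problem for every $\delta>1$.

**Example 5.4.** *Types $(\infty,m)$ and $(m,\infty)$.* Let $3\le m<\infty$, $K=2m$, $\alpha=\pi/m$ and $|\rho|<1/8$. Define $c$ on $\mathbb Z/K\mathbb Z$ by

$$c(0)=\tfrac98+\rho,\qquad c(\pm1)=\tfrac58+\rho,\qquad c(\pm2)=\tfrac18,$$

and $c=0$ elsewhere. The eigenvalues of the circulant matrix $(c(j-k))$ have the form

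$$\tfrac78+\rho+(\tfrac54+2\rho)y+\tfrac12y^2,\qquad y\in[-1,1].$$

This polynomial increases on $[-1,1]$ and equals $\frac18-\rho>0$ at $y=-1$. So $\mathbb R^K$ has a basis $\{x_k\}$ with $\langle x_k,x_j\rangle=c(j-k)$.

The numbers $s(j)=\langle d_k,x_{k+j}\rangle=c(j)-c(j-1)$ satisfy

$$s(-2)=\tfrac18,\qquad s(-1)=\tfrac12+\rho,\qquad s(0)=\tfrac12,\qquad s(1)=-\tfrac12,$$

and $s(j)\le0$ for all other $j$. In particular, $\|d_k\|=1$.

Define the real-linear map $L:\mathbb R^K\to\mathbb C$ by $Lx_k=e^{ik\alpha}$. For $\lambda>0$, put $M=\lambda L^*e^{-i\alpha}L$. By Lemma 2.2, $M\in\mathcal M_m$, and

$$\langle Mx_k,x_{k+j}\rangle=\lambda\cos((j+1)\alpha).$$

In both cases below, we write $\omega(j)=\langle v_k,x_{k+j}\rangle$.

(a) Let $m\ge4$, $M_1=0$ and $M_2=M$. Choose

$$0<\lambda<\frac1{2(1+\cos\alpha)},\qquad 0<\rho<\lambda(1-\cos\alpha).$$

Then $\rho<\frac12\tan^2\frac\pi8<\frac18$, and $\omega(j)=s(j)-\lambda\cos((j+1)\alpha)$. We have

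$$\omega(0)=\tfrac12-\lambda\cos\alpha>\lambda,\qquad \omega(-1)=\tfrac12+\rho-\lambda<\omega(0),\qquad \omega(-2)=\omega(0)-\tfrac38.$$

For all other $j$, $\omega(j)\le\lambda$. So (5.1) holds.

The left side of (5.2) equals $2s(0)-s(1)-s(-1)=1-\rho$. Letting $\lambda$ and $\rho$ approach their upper bounds gives a cycle of type $(\infty,m)$ for every

$$\delta>1-\tfrac12\tan^2\frac\pi{2m}.$$

(b) Let $m\ge3$, $M_1=M$ and $M_2=0$. Choose

$$0<\lambda<\tfrac14,\qquad -\tfrac18<\rho<-\lambda(1-\cos\alpha),$$

which is possible because $1-\cos\alpha\le1/2$. Now $\omega(j)=s(j)-\lambda\cos(j\alpha)$, and

$$\omega(0)=\tfrac12-\lambda>\tfrac14,\qquad \omega(-1)=\tfrac12+\rho-\lambda\cos\alpha<\omega(0),\qquad \omega(-2)\le\tfrac18+\tfrac\lambda2<\tfrac14.$$

For all other $j$, $\omega(j)\le\lambda<\frac14$. So (5.1) holds.

The left side of (5.2) equals $2\omega(0)-\omega(1)-\omega(-1)=1-\rho-2\lambda(1-\cos\alpha)$. Letting $\lambda$ and $\rho$ approach their upper bounds gives a cycle of type $(m,\infty)$ for every

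$$\delta>1-\tfrac12\sin^2\frac\pi{2m}.$$

We can now answer the question of Section 1. Consider Algorithm 1 with $b_n\equiv0$ and $\kappa_n\equiv\kappa$. Let $\delta^*(p,q)$ be the supremum of those $\delta>0$ for which it converges weakly to a solution on every problem of type $(p,q)$, for all $x_1$, $\ell_1$, $\kappa$ and all $\{\phi_n\}$ as in (a2). We put $\sup\emptyset=0$.

**Theorem 5.1.** Let $2\le p,q\le\infty$.

(a) Let $q=2$. For every $\delta>0$ and every $\{b_n\}$ satisfying (a3), Algorithm 1 has an unbounded orbit on a problem of type $(p,2)$ with constant $\kappa_n$. In particular, $\delta^*(p,2)=0$.

(b) Let $q\ge3$, and fix $\{b_n\}$ satisfying (a3). Algorithm 1 converges weakly on every problem of type $(p,q)$, for all initial data and all parameters satisfying (a2), if and only if $\delta\le1/2$. In the regularized case, the same equivalence holds for strong convergence to $P_S0$.

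(c) We have $\delta^*(p,3)=1/2$ for all $p$, $\delta^*(2,q)=1/2$ for all $q\ge3$, and $\delta^*(\infty,\infty)=1$.

(d) For $p\ge3$ and $q\ge4$,

$$\frac12\max\Big\{\sin^2\frac\pi{2p},\ \tan^2\frac\pi{2q}\Big\}\le1-\delta^*(p,q)\le\frac1{2\min\{\lfloor p^2/8\rfloor+1,\ \lfloor q^2/8\rfloor\}}.$$

Consequently, whenever $3\le m=\min\{p,q\}<\infty$,

$$\frac9{8m^2}\le1-\delta^*(p,q)\le\frac9{2m^2}. \tag{5.3}$$

*Proof.* A problem of type $(p',q')$ also has type $(p,q)$ when $p\le p'$ and $q\le q'$. Thus (a) follows from Example 5.1, and (b) follows from Theorem 3.1(A) and Example 5.2. Statement (c) follows from Theorem 3.1 and Examples 5.1 and 5.3.

The first estimate in (d) follows from Theorem 3.1(B) and Example 5.4, or from (c) if $p=q=\infty$. For $m\ge3$, we have $\lfloor m^2/8\rfloor\ge m^2/9$ and $\tan\frac\pi{2m}\ge\sin\frac\pi{2m}\ge\frac3{2m}$. These inequalities give (5.3) for $q\ge4$. For $q=3$, (5.3) follows from (c). □

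## 6. Conclusions

With the inner-product stepsize, the plain forward–backward iteration can fail on general monotone problems, however small $\delta$ is. When $G_2$ is 3-cyclically monotone, no contraction step is needed, and $0<\delta\le1/2$ is the exact range for arbitrary $\kappa_n\ge\kappa$. A constant resolvent parameter enlarges the range precisely when $p\ge3$ and $q\ge4$.

Three points remain open. For $p\ge3$ and $q\ge4$, not both infinite, we have found the order of $1-\delta^*(p,q)$ but not its value. The periodic examples concern only the unregularized iteration. Finally, we have not decided whether the divergence in Example 5.2 can occur with bounded $\kappa_n$.

## References

1. E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, in: *Nonlinear functional analysis*, Proc. Sympos. Pure Math., **18**, Part 1, Amer. Math. Soc., 1970, 1–9.
2. J.-B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, **26** (1977), 137–150.
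3. S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich, X. Wang, Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative, *Nonlinear Anal.*, **66** (2007), 1198–1223.
4. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
5. J. Y. Bello Cruz, T. T. A. Nghia, On the convergence of the forward–backward splitting method with linesearches, *Optim. Methods Softw.*, **31** (2016), 1209–1238.
6. M. N. Bùi, P. L. Combettes, Bregman forward-backward operator splitting, *Set-Valued Var. Anal.*, **29** (2021), 583–603.
7. C. Byrne, Y. Censor, A. Gibali, S. Reich, Weak and strong convergence of algorithms for the split common null point problem, arXiv:1108.5953.
8. C.-S. Chuang, I.-J. Lin, New strong convergence theorems for split variational inclusion problems in Hilbert spaces, *J. Inequal. Appl.*, **2015** (2015), 176.
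9. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
10. P. T. Hoai, N. P. D. Thai, Composite optimization models via proximal gradient method with a novel enhanced adaptive stepsizes, preprint, Optimization Online.
11. P. Latafat, A. Themelis, L. Stella, P. Patrinos, Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient, *Math. Program.* (2024). https://doi.org/10.1007/s10107-024-02143-7
12. H. Liu, T. Wang, Z. Liu, Some modified fast iterative shrinkage thresholding algorithms with a new adaptive non-monotone stepsize strategy for nonsmooth and convex minimization problems, *Comput. Optim. Appl.*, **83** (2022), 651–691.
13. G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
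14. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
15. Y. Malitsky, K. Mishchenko, Adaptive proximal gradient method for convex optimization, *Adv. Neural Inf. Process. Syst.*, **37** (2024).
16. A. Moudafi, Split monotone variational inclusions, *J. Optim. Theory Appl.*, **150** (2011), 275–283.
17. H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.
18. R. T. Rockafellar, Characterization of the subdifferentials of convex functions, *Pacific J. Math.*, **17** (1966), 497–510.
19. Y. Tang, A. Gibali, New self-adaptive step size algorithms for solving split variational inclusion problems and its applications, *Numer. Algor.*, **83** (2020), 305–331.
20. Y. Zhang, X. Ma, An accelerated conjugate method for split variational inclusion problems with applications, *AIMS Math.*, **10** (2025), 11465–11487. https://doi.org/10.3934/math.2025522
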